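\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The turnpike property and controllability for second-order agent systems with a single leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Cucker--Smale systems in which only one agent, the leader, is controlled. The leader has a fixed, arbitrarily small weight, and its acceleration is not constrained. The kernel is radial, nonnegative, Lipschitz and of class $C^1$, has a positive maximum at the origin, and vanishes at infinity. It may have compact support.

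In dimension $d\ge2$ we prove an integral turnpike estimate for the Euler-discretized velocity tracking problem. For bounded initial data it is uniform in the horizon, the number of followers and all small time steps. For $d=1$ and integrable kernels the estimate holds for each small step, but not uniformly in the step, and it fails in continuous time.

The main tool is that for $d\geq 2$ a fast leader can imitate every continuous field of impulses. It yields two further results in continuous time for $d\ge2$. The particle system is exactly controllable in any time between any two states with distinct followers. For the kinetic equation with compactly supported, atomless initial data, we determine the weak closure of the reachable set at every time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Groups of agents that adapt their velocities to those of their neighbours are commonly described by the Cucker--Smale model and its kinetic limit \cite{CS,HL}. If the communication decays quickly with the distance, the group need not align, and it is natural to enforce alignment by acting on few agents. The global results of Caponigro, Fornasier, Piccoli and Tr\'elat \cite{CFPT} use a control that switches between the agents. With one fixed controlled agent they obtain local controllability near almost every consensus state. Piccoli, Rossi and Tr\'elat \cite{PRT} steer the kinetic equation to flocking by a force that acts directly on a moving part of the crowd. Optimal control through leaders is studied in \cite{BW} and, for a continuum of followers, in \cite{FPR}.

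Over long horizons one expects optimal solutions to stay near the solution of a static problem. For first-order agent systems this turnpike property was proved in \cite{GHS}, and in exponential form in \cite{HZ1}. Gugat, Herty, Liu and Segala \cite{GHLS} showed that it is inherited by the explicit Euler scheme, uniformly in the step size and the number of agents, and they named second-order models as a further problem. Later work treats noise \cite{CaSe} and Cucker--Smale dynamics \cite{HZ2}. In all these papers every agent is controlled, so that a linear feedback on each agent provides the required cheap control. The mean-field theorems of \cite{BCST} allow more general dynamics, but are local.

Here we keep the discrete-time setting of \cite{GHLS}, pass to second order, and remove all controls but one. The positions $x_k\in\R^d$ and velocities $v_k\in\R^d$ of the leader $k=0$ and the followers $k=1,\dots,N$ satisfy
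\begin{equation}\label{cs}
\dot x_k=v_k,\qquad \dot v_k=\sum_{l=0}^N m_l\,P(x_k-x_l)(v_l-v_k)+\delta_{k0}\,u ,
\end{equation}
with weights $m_0=\theta\in(0,1)$ and $m_1=\dots=m_N=(1-\theta)/N$. The choice $\theta=1/(N+1)$ gives the classical model. In statements that are uniform in $N$ the weight $\theta$ is fixed, as in \cite{FPR}. For a desired velocity $\bar v$ and $\gamma>0$ the cost is
\begin{equation}\label{cost}
\int_0^T\Big(\sum_{k=0}^N m_k|v_k-\bar v|^2+\gamma\theta|u|^2\Big)\,dt .
\end{equation}

The control is not constrained, and the controls that we construct are large. A leader that runs quickly through a closed curve $\Gamma$ changes the velocity of a follower at $x$ by $\theta\oint_\Gamma P(x-y)\,dy$. On the line this integral vanishes. For $d\ge2$ it is a divergence-free field, which cannot point inward on the boundary of a region. We show that a second-order effect removes this restriction, so that every continuous field of impulses can be imitated, for all groups of bounded size and speed at once. This gives the uniform turnpike estimate. It also gives global exact controllability of \eqref{cs} and an explicit description of what the leader can achieve in the kinetic model. That description depends neither on the weight of the leader nor on the range of the kernel.

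Several ideas come from elsewhere. The second-order effect is the one behind Kapitza's pendulum and the Paul trap \cite{Paul}. Brockett \cite{Br} stressed the role of nonlinearity when identical units receive a common signal. Dorsz and Glass \cite{DG} control point vortices, a first-order system with a singular kernel, by one rapidly moving vortex. Our passage from impulses to dilations, shears and permutations of cubes is modelled on the work of Kazandjian, Pozzoli and Sigalotti \cite{KPS} on Liouville equations without interaction. The conserved quantity on the line is the known first-order reduction of the model, see \cite{HKPZ}.

The problem and the results are stated in Section~\ref{sec:problem}. Section~\ref{sec:turnpike} proves the turnpike estimate through strict dissipativity and a cheap control. Section~\ref{sec:line} discusses the limit of vanishing step size on the line, and Section~\ref{sec:control} contains the proofs of controllability. Examples are given in Section~\ref{sec:examples}.

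\section{The discrete-time optimal control problem}\label{sec:problem}

Throughout, the kernel is a radial function with
\begin{equation}\label{A}
P\in C^1(\R^d),\quad L:=\|\nabla P\|_\infty<\infty,\quad 0\le P\le P(0)=:p,\quad p>0,\quad \lim_{|x|\to\infty}P(x)=0 .
\end{equation}
Let $h>0$, $t_i=ih$ and $T=Mh$. The explicit Euler scheme for \eqref{cs} reads
\begin{equation}\label{euler}
x_k^{i+1}=x_k^i+hv_k^i,\qquad
v_k^{i+1}=v_k^i+h\sum_{l=0}^N m_lP(x_k^i-x_l^i)(v_l^i-v_k^i)+h\,\delta_{k0}u^i .
\end{equation}
We write $\|v-\bar v\|_N^2=\sum_{k=0}^N m_k|v_k-\bar v|^2$ and consider the problem
\begin{equation}\label{Q}
Q(T,h,N):\qquad \min_u\ h\sum_{i=0}^{M-1}g(v^i,u^i),\qquad g(v,u)=\|v-\bar v\|_N^2+\gamma\theta|u|^2 .
\end{equation}
The cost is continuous and coercive in $u$, so minimizers exist. The optimal value is denoted by $\mathcal V(T,h,N)$. The initial data have \emph{size at most $R$} if $|x_k^0|\le R$ and $|v_k^0-\bar v|\le R$ for $k=0,\dots,N$.

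The \emph{static problem} is to minimize $g$ under the condition that all accelerations in \eqref{cs} vanish. Its solutions are $v_k=\bar v$, $u=0$, with arbitrary positions.

\begin{definition}\label{def:turnpike}
The problems \eqref{Q} have the \emph{uniform integral turnpike property} if there is a strictly increasing function $\alpha$ with $\alpha(0)=0$ for which the following holds. For every $R>0$ there are $h_0,C>0$ such that, for all $N$, all $M$, all $h\le h_0$ and all initial data of size at most $R$, every optimal solution satisfies
\begin{equation}\label{turnpike}
\sum_{i=0}^{M-1}h\,\alpha\big(\|v^i-\bar v\|_N+|u^i|\big)\le C .
\end{equation}
\end{definition}

Thus the total time spent at distance at least $\eps$ from the static solution is at most $C/\alpha(\eps)$. The inequality in \cite[Definition 2.1]{GHLS} asks for such a bound on a final portion of the horizon only. When all agents are controlled, that partial sum even tends to zero as $T\to\infty$. Example 3 below shows that with one leader it need not do so uniformly in $N$.

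\begin{theorem}\label{thm:turnpike}
Let $d\ge2$, $\theta\in(0,1)$, $\gamma>0$, and assume \eqref{A}. Then the problems \eqref{Q} have the uniform integral turnpike property with $\alpha(r)=\frac12\min\{1,\gamma\theta\}\,r^2$.
\end{theorem}

On the line the scheme and the differential equation behave differently.

\begin{theorem}\label{thm:line}
Let $d=1$, $\theta\in(0,1)$, $\gamma>0$, and assume \eqref{A}.
\begin{enumerate}
\item[(a)] For every $R$ there are $h_0,C>0$ such that $\mathcal V(T,h,N)\le Ch^{-3}$ for all $N$, all $M$, all $h\le h_0$ and all initial data of size at most $R$.
\item[(b)] Let $P$ be integrable. In continuous time no control changes the velocity of a follower by more than $\|P\|_{L^1}$. In discrete time there are $c>0$ and, for every $N$, initial data of size $2+\|P\|_{L^1}$ with
\[
\mathcal V(T,h,N)\ge c\min\{T,1/h\}.
\]
If $hp\le1$ and $hT\le c$, every optimal solution for these data satisfies $|v_k^i-\bar v|\ge1$ for all $k\ge1$ and $i<M$. In particular, the uniform integral turnpike property fails.
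\end{enumerate}
\end{theorem}

The construction of the cheap control also leads to controllability in continuous time. Two followers that share position and velocity at one time do so at all times. We call a state \emph{regular} if the points $(x_k,v_k)$, $k=1,\dots,N$, are pairwise distinct.

\begin{theorem}\label{thm:exact}
Let $d\ge2$, $\theta\in(0,1)$, $N\ge1$, $T>0$, and assume \eqref{A}. For any two regular states of the leader and the followers there is a continuous control that steers \eqref{cs} from the first to the second exactly in time $T$.
\end{theorem}

In the kinetic model the followers are described by a probability measure $\mu_t$ on $\R^{2d}$, and the leader has position $y(t)$. The equations are
\begin{equation}\label{kinetic}
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big((b-av)\mu\big)=0,\qquad \ddot y=b(t,y)-a(t,y)\dot y+u,
\end{equation}
where, with $\tilde\mu_t=(1-\theta)\mu_t+\theta\delta_{(y(t),\dot y(t))}$,
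\[
a(t,x)=\int P(x-x')\,d\tilde\mu_t(x',v'),\qquad b(t,x)=\int P(x-x')\,v'\,d\tilde\mu_t(x',v').
\]
Controls lie in $L^2(0,T;\R^d)$, and $\mu_t$ is the image of $\mu_0$ under the characteristic flow. We write $|B|$ for Lebesgue measure and define the concentration function
\[
\Lambda_\mu(r)=\sup\{\mu(B):\ B\subset\R^{2d}\text{ Borel},\ |B|\le r\}.
\]
It equals the mass of the singular part of $\mu$ plus $\int_0^r f^*$, where $f^*$ is the decreasing rearrangement of the density of the absolutely continuous part. Hence it is continuous and concave.

\begin{theorem}\label{thm:kinetic}
Let $d\ge2$, $\theta\in(0,1)$, $T>0$, and assume \eqref{A}. Let $\mu_0$ be a compactly supported probability measure without atoms, and fix any initial state of the leader. A probability measure $\nu$ on $\R^{2d}$ is a weak limit of final states $\mu_T$ of \eqref{kinetic} if and only if
\begin{equation}\label{conc}
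\Lambda_\nu(r)\le\Lambda_{\mu_0}\big(e^{dpT}r\big)\qquad\text{for all }r>0 .
\end{equation}
\end{theorem}

Both \eqref{cs} and \eqref{euler} are invariant under Galilean transformations, so from now on $\bar v=0$.

\section{The turnpike property}\label{sec:turnpike}

\subsection{The strict dissipativity property}

As in \cite{GHLS}, the storage function is zero and the supply rate is $g$, because $g$ vanishes at the static solution.

\begin{lemma}\label{lem:diss}
With $\alpha$ as in Theorem~\ref{thm:turnpike}, we have $\alpha(\|v\|_N+|u|)\le g(v,u)$ for all $v$ and $u$.
\end{lemma}
\begin{proof}
Use $\frac12(r+r')^2\le r^2+r'^2$.
\end{proof}

\subsection{The action of a fast leader}

We treat all $N$ and the kinetic model together. A \emph{flock} is a pair $Z=(X,V)$ of bounded measurable maps from a probability space $\Omega$ to $\R^d$. We write $\|\cdot\|$ for the supremum norm and $\|Z\|=\max\{\|X\|,\|V\|\}$. Given a path $y$ of the leader, the flock evolves by
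\begin{equation}\label{flock}
\dot X=V,\qquad \dot V=(1-\theta)\,\E'\big[P(X-X')(V'-V)\big]+\theta P(X-y)(\dot y-V),
\end{equation}
where $\E'$ integrates over the argument of $(X',V')$. For $\Omega=\{1,\dots,N\}$ this is \eqref{cs}. For $\Omega=\operatorname{supp}\mu_0$ and $Z(0)=\mathrm{id}$, the law of $Z(t)$ is the solution of \eqref{kinetic}. Every smooth path $y$ is produced by the continuous control $u=\ddot y-b(t,y)+a(t,y)\dot y$.

The right-hand side of \eqref{flock} is Lipschitz on bounded sets of flocks, and
\begin{equation}\label{apriori}
\|\dot V\|\le 2p\|V\|+p|\dot y| .
\end{equation}
So solutions exist forward and backward in time. For a fixed path they depend Lipschitz continuously on the initial flock on bounded sets. These constants, and all others in this section, are independent of $\Omega$.

A \emph{loop} is a smooth path that vanishes near both ends of its time interval. The leader \emph{rests} if $y\equiv0$. For a continuous field $F:\R^d\to\R^d$, the \emph{impulse} $K_F$ is the map
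\[
K_F(X,V)=(X,V+F(X)).
\]

\begin{lemma}\label{lem:fast}
Let the leader run through a curve $\Gamma$ of length at most $\ell$ in time $\tau\le1$, and let $\|Z(0)\|\le R$. Then
\[
\|Z(\tau)-K_{F_\Gamma}Z(0)\|\le C(R,\ell)\,\tau,\qquad F_\Gamma(x):=\theta\int_\Gamma P(x-y)\,dy .
\]
\end{lemma}
\begin{proof}
By \eqref{apriori}, $\|V\|\le e^{2p}(R+p\ell)$, and so $X(t)=X(0)+O(\tau)$. All terms of $\dot V$ except $\theta P(X-y)\dot y$ are bounded. Replacing $X$ by $X(0)$ in this term changes its integral by $O(L\ell\tau)$.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $d\ge1$. If $\Theta$ is a compactly supported distribution with $\Theta*P=0$, then $\Theta=0$. Consequently, on every closed ball, every polynomial is a $C^1$ limit of linear combinations of translates of $P$.
\end{lemma}
\begin{proof}
Suppose $\Theta\ne0$. Then $\hat\Theta$ is a nonzero entire function. So there are a unit vector $e$ and $\delta>0$ with $\hat\Theta(re)\neq0$ for $0<r<\delta$. Since $\hat\Theta\hat P=0$, the support of $\hat P$ lies in the zero set of $\hat\Theta$. This support is invariant under orthogonal maps, so it does not meet $\{0<|\xi|<\delta\}$.

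Choose a Schwartz function $\chi\ge0$ with $\chi(0)>0$ and $\operatorname{supp}\hat\chi\subset\{|\xi|<\delta\}$. The Fourier transform of $\chi*P$ is supported at the origin, so $\chi*P$ is a polynomial. It tends to zero at infinity and therefore vanishes. This contradicts $\chi*P(0)>0$.

The second claim follows from the Hahn--Banach theorem, because a functional that is continuous for the $C^1$ norm on a closed ball is a compactly supported distribution, and $P$ is even.
\end{proof}

\begin{proposition}\label{prop:impulse}
Let $d\ge2$ and let $F:\R^d\to\R^d$ be continuous. For all $R,\eps>0$ there is a loop of duration $\tau<\eps$ such that
\[
\|Z(\tau)-K_FZ(0)\|\le\eps\qquad\text{for every flock with }\|Z(0)\|\le R .
\]
\end{proposition}
\begin{proof}
Call $F$ \emph{admissible} if it has this property.

\emph{Step 1.} Locally uniform limits of admissible fields are admissible. So are sums: we have $K_{F+G}=K_GK_F$, impulses are uniformly continuous on bounded sets, and loops can be concatenated. A closed polygon $\Gamma$ that starts at the origin can be parametrized as a loop, by stopping at the vertices. So $F_\Gamma$ is admissible by Lemma~\ref{lem:fast}.

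\emph{Step 2.} For $j\ne l$ put $\nabla_{jl}\phi=\partial_l\phi\,e_j-\partial_j\phi\,e_l$. Let $c\in\R$, $z\in\R^d$ and $\delta=n^{-1/2}$. Let $\Gamma_n$ run from $0$ to $z$, then $n$ times around the rectangle
\[
z,\quad z+\delta e_j,\quad z+\delta e_j+\tfrac{c\delta}{\theta}e_l,\quad z+\tfrac{c\delta}{\theta}e_l,
\]
and then back to $0$. The first and last segments cancel. Pairing opposite sides of the rectangle and using $P\in C^1$, we obtain
\begin{equation}\label{rect}
F_{\Gamma_n}(x)\to c\,\nabla_{jl}P(x-z)\qquad(n\to\infty),
\end{equation}
uniformly for bounded $x$ and $c$. By Step 1 and Lemma~\ref{lem:dense}, $\nabla_{jl}\phi$ is admissible for every polynomial $\phi$.

\emph{Step 3.} Let $F=\nabla_{jl}\phi$ with a polynomial $\phi$. We claim that $-(F\cdot\nabla)F$ is admissible. For large $\lambda$ we concatenate three loops:
\begin{enumerate}
\item[(i)] a loop for $\lambda F$ with accuracy $\lambda^{-2}$;
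\item[(ii)] a rest of duration $\lambda^{-2}$;
\item[(iii)] a loop for $-\lambda F$ with accuracy $\lambda^{-2}$, valid for flocks of norm $O(\lambda)$.
\end{enumerate}
Let $(X,V)$ be the initial flock, of norm at most $R$. After (i) the flock is $(X,V+\lambda F(X))+O(\lambda^{-2})$. During (ii) the acceleration is $O(\lambda)$ by \eqref{apriori}. So after (ii),
\[
X_2=X+\lambda^{-1}F(X)+O(\lambda^{-2}),\qquad V_2=V+\lambda F(X)+O(\lambda^{-1}).
\]
After (iii) the position is $X+O(\lambda^{-1})$, and the velocity is
\[
V_2-\lambda F(X_2)+O(\lambda^{-2})=V-(F\cdot\nabla)F(X)+O(\lambda^{-1}).
\]
The total duration is at most $3\lambda^{-2}$, which proves the claim.

\emph{Step 4.} Let $f$ be a polynomial in $x_j$ alone, and $q$ a polynomial that does not depend on $x_j$. Then $F=q\,e_j+f\,e_l$ has the form $\nabla_{jl}\phi$, and
\[
(F\cdot\nabla)F=f\,\partial_lq\,e_j+f'q\,e_l,\qquad \nabla_{jl}(fq)=f\,\partial_lq\,e_j-f'q\,e_l .
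\]
By Steps 1--3, the field $-2f\,\partial_lq\,e_j$ is admissible. Every real multiple of a monomial times $e_j$ has this form. So all polynomial fields are admissible, and the Weierstrass theorem completes the proof.
\end{proof}

\subsection{The cheap control condition}

We first focus the flock on a region where $P$ is almost constant, and then hold it there by a stiff harmonic force. The alignment term then acts as friction.

\begin{lemma}\label{lem:trap}
Let $d\ge1$ and $R>0$. There are $s_0,C>0$ such that the following holds for $0<s\le s_0$ and $\|Z^0\|\le R$. Apply the impulse with $F(x)=-x/s$ at time $0$, let the leader rest, and for $t\ge s$ add the force $-s^{-4}X$ to \eqref{flock}. The resulting flock $Z_s=(X_s,V_s)$ satisfies
\begin{equation}\label{trap}
\|X_s(t)\|+s^2\|V_s(t)\|\le C\,s\,e^{-\theta p(t-s)/4}\qquad(t\ge s).
\end{equation}
For fixed $s$ and $t\geq s$, the map $Z^0\mapsto Z_s(t)$ is a uniform limit on $\{\|Z^0\|\le R\}$ of finite compositions of impulses and rests of total duration $t$.
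\end{lemma}
\begin{proof}
We omit the index $s$. On $[0,s]$ both $V$ and $\dot V$ are $O(1/s)$. Hence
\[
X(s)=X^0+s(V^0-X^0/s)+O(s)=O(s).
\]
Put $\omega=s^{-2}$ and $Y=\omega X$, so that $\|(Y,V)(s)\|=O(1/s)$. For $t\ge s$,
\[
\dot Y=\omega V,\qquad \dot V=-\omega Y-pV+(1-\theta)p\,\E V+E,\qquad \|E\|\le2\eta\|V\|,
\]
where $\eta=\sup\{p-P(x):|x|\le2\|X\|\}$.

If $E=0$, the mean of $(Y,V)$ and the deviation from the mean solve $\dot Y=\omega V$, $\dot V=-\omega Y-qV$, with $q=\theta p$ and $q=p$ respectively. For this system the form $H=|Y|^2+|V|^2+\frac q\omega Y\cdot V$ satisfies $\dot H=-qH$. If $\omega\ge p$, then $H$ lies between $\frac12$ and $\frac32$ times $|Y|^2+|V|^2$. So the linear evolution has norm at most $3\sqrt3\,e^{-\theta pt/2}\le6e^{-\theta pt/2}$ with respect to $\sup_\Omega(|Y|^2+|V|^2)^{1/2}$.

By Duhamel's formula and Gronwall's lemma, \eqref{trap} holds as long as $12\eta\le\theta p/4$. For small $s$, \eqref{trap} implies the strict form of this inequality. By continuity, both hold for all $t\ge s$.

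For the last claim, replace the added force by the impulses $-\Delta\,\omega^2x$, separated by rests of length $\Delta$. This is Lie splitting for two vector fields that have linear growth and are Lipschitz on bounded sets. Its local error is $O(\Delta^2)$ and its global error is $O(\Delta)$.
\end{proof}

Impulses and rests are bounded and uniformly continuous on bounded sets. So for $d\ge2$, Proposition~\ref{prop:impulse} allows us to replace the impulses in a finite composition by loops, with arbitrarily small changes of the result and of the duration. Taking $t$ large in \eqref{trap} gives the following.

\begin{corollary}\label{cor:gather}
Let $d\ge2$. For all $R,\eps>0$ there is one loop that takes every flock of norm at most $R$ to a flock of norm at most $\eps$.
\end{corollary}

\begin{lemma}\label{lem:cheap}
Let $d\ge2$. For every $R$ there are $h_0,C_0>0$ such that $\mathcal V(T,h,N)\le C_0$ for all $N$, all $M$, all $h\le h_0$ and all initial data of size at most $R$.
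\end{lemma}
\begin{proof}
Choose $r$ with $P(x)\ge p/2$ for $|x|\le r$, and then $\eps>0$ with $4\eps+4\eps/(\theta p)\le r$.

On $[0,1]$ let $y$ be the cubic polynomial that joins the initial state of the leader to rest at the origin. At time $1$ the flock has norm at most some $R'=R'(R)$. Continue $y$ by the loop of Corollary~\ref{cor:gather} for $R'$ and $\eps$, which ends at a time $T_0$, and afterwards by zero. The time $T_0$ and the Lipschitz constant of $\dot y$ are bounded in terms of $R$ and the fixed parameters.

In \eqref{euler} choose $u^i$ so that $v_0^i=\dot y(t_i)$ for all $i$, and let $n=\lceil T_0/h\rceil$. For $i\le n$ we have $x_0^i=y(t_i)+O(h)$. The standard error estimate for Euler's method, in the supremum norm, shows that the followers differ from the solution of \eqref{flock} by $O(h)$, uniformly in $N$. So velocities and controls are bounded up to step $n$. For a suitable $h_0\le1/p$ we also have $|x_k^n|,|v_k^n|\le2\eps$ for all $k$.

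For $i\ge n$ the leader does not move, and for $k\geq1$ the velocity $v_k^{i+1}$ is a convex combination of $v_0^i=0,v_1^i,\dots,v_N^i$. As long as all followers are within distance $r$ of the leader, the weight of $v_0^i$ is at least $h\theta p/2$. Therefore
\begin{equation}\label{decay}
\max_k|v_k^{i+1}|\le(1-h\theta p/2)\max_k|v_k^i| .
\end{equation}
Each follower then moves by at most $4\eps/(\theta p)$ in total. By the choice of $\eps$ and induction, \eqref{decay} holds for all $i\ge n$. Finally $|u^i|\le p\max_k|v_k^i|$ for these $i$. So the cost of this control is bounded independently of $M$, $h$ and $N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:turnpike}}

\begin{proof}
For an optimal solution, Lemmas~\ref{lem:diss} and \ref{lem:cheap} give
\[
\sum_{i=0}^{M-1}h\,\alpha\big(\|v^i\|_N+|u^i|\big)\le\mathcal V(T,h,N)\le C_0 .\qedhere
\]
\end{proof}

The same path $y$ bounds the continuous cost \eqref{cost} and its kinetic analogue uniformly in $T$. Indeed, after time $T_0$ the estimate \eqref{decay} becomes $\|V(t)\|\le\eps e^{-\theta p(t-T_0)/2}$.

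\section{Loss of uniformity for $h\to0^+$ on the line}\label{sec:line}

For $d=1$ the integral $\oint P(x-y)\,dy$ vanishes, but its Riemann sums do not. The Euler scheme can use this discretization error as a control. We now prove Theorem~\ref{thm:line}.

\begin{proof}[Proof of (a)]
Every sequence $(v_0^i)_{i\ge1}$ is produced by some control. In particular, the leader can visit prescribed points $z_0=0,z_1,\dots,z_n=0$ in consecutive steps. Its velocities are then $(z_{i+1}-z_i)/h$. By \eqref{euler}, the effect on a bounded flock is $K_F+O(h)$, where
\[
F(x)=\theta\sum_{i=0}^{n-1}P(x-z_i)(z_{i+1}-z_i).
\]
Let $\mathcal C$ be the closure of the set of these functions under locally uniform convergence. It is closed under addition.

A detour $z\to z+\delta\to z$ contributes $\theta\delta^2P'(x-z)+o(\delta^2)$. Going from $0$ to $z$ and back in fine steps contributes arbitrarily little. Repeating the detour shows that $cP'(\cdot-z)\in\mathcal C$ for all $c\ge0$ and $z\in\R$.

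The convex cone generated by these functions is dense in $C(I)$ for every compact interval $I$. Otherwise there would be a signed measure $\Theta\ne0$ on $I$ with $\int P'(x-z)\,d\Theta(x)\ge0$ for all $z$. Then $\Theta*P$ would be monotone and vanish at $\pm\infty$. Hence it would be zero, contrary to Lemma~\ref{lem:dense}. So $\mathcal C$ contains all continuous functions.

We now repeat the proof of Lemma~\ref{lem:cheap}. After the cubic path the leader is within $O(h)$ of the origin, and one more step with bounded velocity puts it there. Lemma~\ref{lem:trap} provides a finite composition of impulses and rests that takes all flocks of norm at most $R'$ to flocks of norm at most $\eps/2$. Replace each impulse by a finite sequence of points as above, chosen independently of $h$ and $N$, and each rest by its Euler approximation. For $h\le h_0$ the result has norm at most $\eps$, and \eqref{decay} applies from then on.

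The number of steps spent on impulses is independent of $h$. In these steps the leader has velocity $O(h^{-1})$ and the control is $O(h^{-2})$. They therefore cost $O(h^{-3})$, and the remaining cost is bounded.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\Pi(x)=\int_0^xP$, so that $|\Pi|\le\frac12\|P\|_{L^1}$. By \eqref{flock}, the quantity
\[
V+(1-\theta)\,\E'\,\Pi(X-X')+\theta\,\Pi(X-y)
\]
is constant in time for every path $y$. This proves the first claim.

In \eqref{euler}, let all agents start at the origin, the leader with velocity $0$ and the followers with velocity $w=2+\|P\|_{L^1}$. The followers then coincide at all steps. Put $e^i=v_1^i+\theta\Pi(x_1^i-x_0^i)$, so that $e^0=w$. Taylor's formula gives
\[
|e^{i+1}-e^i|\le\tfrac12\theta Lh^2|v_1^i-v_0^i|^2\le\frac{Lh^2}{1-\theta}\,g(v^i,u^i).
\]
Let $J$ be the cost of any control. If $LhJ\le1-\theta$, then $|e^i-w|\le1$ and hence $v_1^i\ge1$ for all $i$. In that case $J\ge(1-\theta)T$. So in all cases
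\[
J\ge(1-\theta)\min\{T,1/(Lh)\}.
\]
If $hp\le1$, the zero control keeps all velocities in $[0,w]$, so $\mathcal V\le w^2T$. If also $hT\le(1-\theta)/(Lw^2)$, every optimal control satisfies $LhJ\le1-\theta$, and therefore $v_1^i\ge1$ for all $i$. The sum in \eqref{turnpike} is then at least $T\alpha(\sqrt{1-\theta})$, which is unbounded as $T\to\infty$ and $h\to0$.
\end{proof}

For the same initial data, the continuous cost \eqref{cost} is at least $(1-\theta)T$ for every control. So on the line the turnpike of part (a) is, for these data, an artefact of the scheme.

\section{Controllability in continuous time}\label{sec:control}

In this section $d\ge2$. For flocks $Z,Z^*$ on the same space and $T\ge0$ we write $Z\xrightarrow{T}Z^*$ if, for every $\eps>0$, some loop of duration within $\eps$ of $T$ takes $Z$ to within $\eps$ of $Z^*$. This relation is closed under limits of $T$ and $Z^*$. It is also transitive, with the times adding up: choose the second loop first, and use continuous dependence to fix the accuracy of the first. Proposition~\ref{prop:impulse} gives $Z\xrightarrow{0}K_FZ$.

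\subsection{Shears}

Let $\mathcal G$ be the group of homeomorphisms of $\R^{2d}$ generated by the shears
\[
(x,v)\mapsto(x,v+F(x)),\qquad (x,v)\mapsto(x+F(v),v),\qquad F\text{ continuous}.
\]

\begin{lemma}\label{lem:shear}
For every flock $Z$ and every $\Psi\in\mathcal G$ we have $Z\xrightarrow{0}\Psi(Z)$.
\end{lemma}
\begin{proof}
\emph{Dilations.} We first show $(X,V)\xrightarrow{0}(\lambda X,V/\lambda)$ for $\lambda>0$. Put $\beta=\lambda-1$. Apply the impulse $\beta x/s$, rest for the time $s$, and apply the impulse $-\beta x/(\lambda s)$.

During the rest, write the velocity at time $sr$, $0\le r\le1$, as $\beta X/s+W(r)$. By \eqref{apriori}, $W=O(1)$ as $s\to0$. The position is $(1+\beta r)X+s\int_0^rW$. Inserting this in \eqref{flock} gives $W'(r)=I(r,X)+O(s)$, where
\[
I(r,x)=\beta(1-\theta)\,\E\big[P\big((1+\beta r)(x-X)\big)(X-x)\big]-\beta\theta P\big((1+\beta r)x\big)\,x .
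\]
The function $I$ is continuous and independent of $s$, and $W(0)=V$. After the second impulse the position is $\lambda X+O(s)$, and the velocity is
\[
W(1)-\frac\beta\lambda\int_0^1W=\frac V\lambda+G(X)+O(s)
\]
with a continuous field $G$ that is independent of $s$. Let $s\to0$, and then apply the impulse $-G(x/\lambda)$.

\emph{Free transport.} Dilate by a small $\lambda$, rest for the time $\lambda^2$, and dilate by $1/\lambda$. During the rest the acceleration is $O(1/\lambda)$, so the result is $(X+V,V)+O(\lambda^2)$. Hence $(X,V)\xrightarrow{0}(X+V,V)$.

\emph{Shears.} Applying the impulse $-x$, free transport, and again the impulse $-x$ gives the rotation $\mathcal R(x,v)=(v,-x)$. Finally, $\mathcal R^3K_{-F}\mathcal R$ is the shear $(x,v)\mapsto(x+F(v),v)$. Inverses of shears are shears, so transitivity completes the proof.
\end{proof}

A \emph{grid} is a partition of $\R^{2d}$ into congruent axis-parallel cubic cells, indexed by $\mathbb Z^d\times\mathbb Z^d$. The \emph{core} of a cell is the concentric closed cube obtained by shrinking it by a fixed factor less than one.

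\begin{lemma}\label{lem:perm}
Any finite list of distinct points can be mapped to any other list of as many distinct points by an element of $\mathcal G$. The same holds for lists of distinct cores of a grid.
\end{lemma}
\begin{proof}
It suffices to map a given list $(x_j,v_j)_j$ to the list $(0,je_1)_j$. For a large integer $n$, the shear $(x+nv,v)$ makes the first components distinct. A shear of the first kind then sets the second components to $je_1$. A shear of the second kind then sets the first components to $0$.

For cores, apply this argument to the indices of the cells. The projections of the cores to either factor $\R^d$ are equal or separated. So each of the three shears of indices is induced by a continuous field that is constant on the relevant projections.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
Regularity is preserved forward and backward in time, since all followers solve the same nonautonomous equation $\dot x=v$, $\dot v=b-av$.

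On $[0,T/4]$ bring the leader smoothly to rest at the origin. On $[T/2,T]$ choose a smooth path that vanishes on $[T/2,3T/4]$ and ends in the prescribed state of the leader. Solve \eqref{flock} backward from the target along this path. When two followers have the same position, their velocities differ, so such times are isolated. Hence there is $T_1\in(T/2,3T/4)$ at which the backward solution $(X^*,V^*)$ has distinct positions $x_1^*,\dots,x_N^*$.

By Lemmas~\ref{lem:shear} and \ref{lem:perm}, the flock at time $T/4$ can be brought arbitrarily close to $(X^*,0)$ in arbitrarily short time. While the leader rests, $(X^*,0)$ is an equilibrium. So we can be arbitrarily close to it at any prescribed time in $(T/4,T_1)$. It remains to show that, for small $\sigma$, every flock within $\sigma^2$ of $(X^*,0)$ can be steered exactly to $(X^*,V^*)$ by a loop of duration $\sigma$.

The vectors $(\nabla_{jl}P(x_k^*-z))_{k=1}^N$, with $z\in\R^d$ and $j\ne l$, span $\R^{Nd}$. This follows from Lemma~\ref{lem:dense}, because the gradient of a polynomial can be prescribed at distinct points. Fix a basis of such vectors. For $\xi\in\R^{Nd}$ with $\|\xi\|\le\|V^*\|+2$, concatenate the polygons from \eqref{rect}, with the coordinates of $\xi$ as the coefficients $c$. For one large $n$ this gives closed curves $\Gamma_\xi$ of bounded length with
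\[
\|F_{\Gamma_\xi}(X^*)-\xi\|\le\tfrac1{10}.
\]
We parametrize each edge in a fixed way, so that the loops depend continuously on $\xi$ in $C^1$.

For $\|\xi\|,\|\zeta\|\le1$, run through $\Gamma_\xi$ in time $\sigma^2$, rest for the time $\sigma-2\sigma^2$, and run through $\Gamma_{V^*-\xi+\zeta}$ in time $\sigma^2$. By Lemma~\ref{lem:fast}, the final flock satisfies
\[
\Big\|\frac{X-X^*}\sigma-\xi\Big\|\le\frac1{10}+O(\sigma),\qquad \|V-V^*-\zeta\|\le\frac15+O(\sigma).
\]
For small $\sigma$, the continuous map $(\xi,\zeta)\mapsto(\xi,\zeta)-((X-X^*)/\sigma,\,V-V^*)$ therefore sends the compact convex parameter set into itself. At a fixed point, which exists by Brouwer's theorem, we have $(X,V)=(X^*,V^*)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kinetic}}

We use two classical facts.
\begin{enumerate}
\item[(M)] Let $q,n\in[0,\infty)^J$ be nonincreasing, with $\sum_{j\le k}q_j\le\sum_{j\le k}n_j$ for all $k$. Then $q\le Dn$ componentwise for some doubly stochastic matrix $D$, see \cite[Chapter 2]{MOA}.
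\item[(L)] Given two finite atomless measures on a set, the set can be partitioned into finitely many parts that carry prescribed proportions of both measures. This follows from Lyapunov's convexity theorem \cite[Theorem 5.5]{Ru}.
\end{enumerate}

\begin{lemma}\label{lem:rearr}
Let $\mu,\nu$ be probability measures on $\R^{2d}$, with $\mu$ atomless and $\Lambda_\nu\le\Lambda_\mu$. Then $\nu$ is a weak limit of measures $\Psi_\#\mu$ with $\Psi\in\mathcal G$.
\end{lemma}
\begin{proof}
Let $\eps\in(0,1)$. Choose disjoint cubes $C_1,\dots,C_J$ of equal volume $\kappa$ and diameter at most $\eps$, whose masses $q_j=\nu(C_j)$ are nonincreasing and have sum at least $1-\eps$.

Choose disjoint sets $E_1,\dots,E_J$ of volume $\kappa$ with $\mu(E_1\cup\dots\cup E_k)=\Lambda_\mu(k\kappa)$ for all $k$. They are obtained from nested superlevel sets of the density of $\mu$, by splitting level sets where necessary and adding to $E_1$ a null set that carries the singular part. The masses $n_i=\mu(E_i)$ are nonincreasing, and
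\[
\sum_{j\le k}q_j\le\Lambda_\nu(k\kappa)\le\sum_{i\le k}n_i .
\]
Take $D$ from (M). By (L), split each $E_i$ into parts with the proportions $D_{1i},\dots,D_{Ji}$ of both its volume and its mass. The union $A_j$ of the $j$-th parts satisfies $|A_j|=\kappa$ and $\mu(A_j)\ge q_j$. By (L) and inner regularity, there are compact sets $B_j\subset A_j$ with $|B_j|<\kappa$ and $\mu(B_j)\ge q_j-\eps/J$.

Take a fine grid whose faces are $\mu$-null, which holds for almost every translate. If the mesh is small enough, no cell meets two of the sets $B_j$, and fewer cells meet $B_j$ than lie inside $C_j$. Choose the cores so large that their complement has mass at most $\eps$. By Lemma~\ref{lem:perm}, some $\Psi\in\mathcal G$ maps the cores of the cells that meet $B_j$ into $C_j$, for all $j$.

It follows that $\sum_j\min\{\Psi_\#\mu(C_j),q_j\}\ge1-3\eps$. So the Prokhorov distance between $\Psi_\#\mu$ and $\nu$ is at most $3\eps$.
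\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kinetic}]
\emph{Necessity.} The characteristic field $(v,b-av)$ is $C^1$ in $(x,v)$, and its divergence is $-d\,a\ge-dp$. So the preimage of a set $B$ under the flow has volume at most $e^{dpT}|B|$. This gives
\[
\mu_T(B)\le\Lambda_{\mu_0}(e^{dpT}|B|).
\]
For open $B$ this inequality passes to weak limits. It extends to Borel sets by outer regularity and the continuity of $\Lambda_{\mu_0}$.

\emph{Sufficiency.} Let $\nu$ satisfy \eqref{conc}. Its images under $z\mapsto(1+\eta)z$ converge weakly to $\nu$ as $\eta\to0^+$. We may therefore assume $\Lambda_\nu(r)\le\Lambda_{\mu_0}(\beta r)$ for all $r$, with some $0<\beta<e^{dpT}$.

Let $Z(0)=\mathrm{id}$ on $\operatorname{supp}\mu_0$. Bring the leader to rest at the origin in a short time $\sigma$. From then on, let $Z(t)$ follow the evolution of Lemma~\ref{lem:trap} with a small parameter $s$. Then $Z(T)=\Phi(Z(0))$ for a diffeomorphism $\Phi$ of $\R^{2d}$.

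The impulse and the added force preserve volume, and $a\ge0$ at all times. For $t\ge\sigma+s$, \eqref{trap} gives $a(t,X)\ge p_s:=\min\{P(x):|x|\le2Cs\}$. So on $\operatorname{supp}\mu_0$,
\[
\det D\Phi\le\exp\big(-d\,p_s\,(T-\sigma-s)\big)\le1/\beta ,
\]
provided that first $\sigma$ and then $s$ are chosen small enough. Hence $\mu=\Phi_\#\mu_0$ is atomless and satisfies $\Lambda_\mu(r)\ge\Lambda_{\mu_0}(\beta r)\ge\Lambda_\nu(r)$. By Lemma~\ref{lem:rearr}, it suffices to approximate $\Psi(Z(T))$ by true final states, for each fixed $\Psi\in\mathcal G$.

For $\sigma+s<t<T$, Lemma~\ref{lem:trap}, Proposition~\ref{prop:impulse} and Lemma~\ref{lem:shear} show that the flock reached at time $\sigma$ satisfies
\[
Z(\sigma)\xrightarrow{\,t-\sigma\,}\Psi(Z(t)),
\]
where $Z(\sigma)$ is taken before the impulse. So we can come within $T-t$ of $\Psi(Z(t))$ at a time that differs from $t$ by less than $T-t$. We then let the leader rest until time $T$. As $t\to T$, the final flocks converge uniformly to $\Psi(Z(T))$, and their laws converge weakly to $\Psi_\#\mu$.
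\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Example 1: The classical kernel.}
The kernel $P(x)=(1+|x|^2)^{-\beta}$ satisfies \eqref{A} for every $\beta>0$. For $\beta>1/2$ the uncontrolled system does not always align, see \cite{CS,CFPT}. In this range one leader gives the uniform turnpike property and exact controllability if $d\ge2$. For $d=1$ both fail, by Theorem~\ref{thm:line}(b).

\paragraph{Example 2: Reachable sets.}
Let $d\ge2$. If $\mu_0$ is uniform on a bounded set $B$ of positive volume, then $\Lambda_{\mu_0}(r)=\min\{1,r/|B|\}$. The weak closure of the reachable set at time $T$ then consists exactly of the probability measures with a density bounded by $e^{dpT}/|B|$.

If $\mu_0$ is compactly supported, atomless and singular, then $\Lambda_{\mu_0}\equiv1$. Every probability measure can then be approximated at every time $T>0$. This covers compactly supported monokinetic data $\rho(x)\,dx\otimes\delta_{v=w(x)}$ with a density $\rho$.

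For every compactly supported atomless $\mu_0$, any probability measure can be approximated if $T$ is allowed to grow. Indeed, probability measures with bounded density are weakly dense. Each of them satisfies \eqref{conc} for large $T$, because $\Lambda_{\mu_0}(r)\ge\min\{1,r/|B|\}$ for a ball $B$ that contains the support of $\mu_0$.

\paragraph{Example 3: The turnpike estimate does not decay.}
Let $P$ vanish for $|x|\ge\rho$. Put $m=\min\{\theta,(1-\theta)/2\}$, and let $T=Mh\ge1$ and $N=\lceil T/m\rceil$. Follower $1$ starts at $(\rho+1)e_1$ with velocity $e_1$. All other agents start at rest at the origin.

The zero control costs $m_1T\le m$. The followers $2,\dots,N$ always coincide and have total weight at least $m$, and the leader has weight at least $m$. So an optimal solution satisfies $h\sum_{i<M}|v_k^i|^2\le1$ for $k\ne1$, and hence $|x_k^i|\le\sqrt{t_i}$. Since $\rho+1+t-\sqrt t>\rho$, induction shows that follower $1$ never interacts. Therefore
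\[
g(v^i,u^i)\ge m_1\ge\frac{(1-\theta)m}{2T}\qquad\text{for all }i<M .
\]
The cost over any fixed fraction of the horizon is thus bounded below, independently of $T$. So for such kernels neither the interior decay of \cite{GHS} nor the exponential estimate of \cite{HZ2} can hold uniformly in $N$ with a single leader.

\section{Conclusion}

For kernels satisfying \eqref{A} and $d\ge2$, one leader with unconstrained acceleration and any fixed weight suffices for an integral turnpike estimate that is uniform in the number of followers and in small time steps. The same leader controls the particle system exactly between regular states. In the kinetic model with compactly supported atomless data, the only obstruction to approximate controllability is the maximal rate $dP(0)$ at which phase volume contracts. For integrable kernels on the line, the Euler scheme has a turnpike that the differential equation does not have.

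Our constants are not explicit, and the controls are large and highly oscillatory. We have not determined how the cost depends on $\theta$ and on the size of the data, nor the exact growth rate in $1/h$ on the line. Costs that also track positions, and models with additional attraction and repulsion, remain to be studied.

\end{document}
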